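# How Approximate Is the Approximate NPMLE for Interval Censoring Case II?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling the two statuses of every subject in one isotonic regression gives a closed form estimator for case II interval censored data. We determine how far its log-likelihood lies below the maximum. We assume a positive continuous lifetime density on a bounded interval, regular inspection margins, and an inspection density of order $(v-u)^\beta$ near the diagonal. For $-1<\beta<1$ the estimator has likelihood zero with probability tending to one. For $\beta=1$ the number of observations to which it gives probability zero is asymptotically Poisson. For $\beta>1$, under a bounded variation condition, the shortfall is asymptotic to an explicit constant times $n^{1/3}$. Under the same condition, if $\beta>2$ or the inspections are separated, one more isotonic regression reduces the shortfall to $O_P(1)$.

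**Keywords:** approximate maximum likelihood, interval censoring case II, isotonic regression, one-step estimator, Poisson limit

## 1. Introduction

For current status data, the nonparametric maximum likelihood estimator (NPMLE) of a distribution function is an isotonic regression. In case II each subject is inspected twice, the likelihood couples the two times, and the NPMLE is computed iteratively (Groeneboom & Wellner, 1992; Jongbloed, 1998). Yuan, Wei, Makambi and Wang (2014) proposed to treat the $2n$ statuses as one current status sample. They presented the resulting pooled estimator as an approximate NPMLE in the sense of Wong and Severini (1991), that is, as a maximizer of the averaged log-likelihood up to a small error. Their argument gives this error as $o(n^{-\alpha})$, $\alpha<1/2$, under a centering condition. As we note in Section 2, that condition holds only in degenerate models. We therefore ask how large the error really is, and how small a closed form estimator can make it.

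Earlier comparisons of these estimators concern estimation error. The pooled estimator is a case of the panel count estimator of Sun and Kalbfleisch (1995). Wellner and Zhang (2000) found its pointwise limit, and compared it with one step of the iterative convex minorant algorithm started at the unknown truth. Groeneboom (2025) studies it as a least squares estimator. For the NPMLE, Groeneboom (1996) treated the pointwise limit under separated inspections, and Geskus and Groeneboom (1999) treated smooth functionals. Entropy methods bound the order of the maximal log-likelihood ratio (van de Geer, 2000). We know of no earlier exact asymptotics for that ratio in case II, or for the likelihood attained by the pooled estimator.

The answer depends on how often the two inspections are close together. If their density is continuous and positive on the diagonal, the pooled estimator gives probability zero to a number of observations of order $n^{1/3}$, so the error is infinite. The threshold is a density that vanishes linearly on the diagonal. Beyond it, the error in the averaged log-likelihood is of exact order $n^{-2/3}$. When the density vanishes like a power greater than two, a second isotonic regression brings the error down to $O_P(n^{-1})$. This is the order attained by a $\sqrt n$-consistent estimator in a regular parametric model.

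Section 2 states the conditions and results, and Section 3 gives examples. The proofs are in the Appendix.

## 2. The Likelihood Deficit in Interval Censoring Model Case II

Let $Z\sim F$ be independent of $(U,V)$, which has density $g$ on $\{0\le u<v\le1\}$ with margins $g_1,g_2$. We observe $n$ independent copies of $(U,V,\delta,\gamma)$, where $\delta=1(Z\le U)$ and $\gamma=1(Z\le V)$. Let $I_i$ be whichever of $[0,U_i]$, $(U_i,V_i]$, $(V_i,1]$ contains $Z_i$. Call subject $i$ *inner* in the second case and *outer* otherwise. For a distribution function $H$ on $[0,1]$, write $H(I)$ for the mass of $I$, and define
$$L_n(H)=\sum_{i=1}^n\log H(I_i),\qquad D_n(H)=L_n(\hat F_n)-L_n(H),$$
where $\hat F_n$ is the NPMLE. We call $D_n(H)$ the *deficit* of $H$. The error in the averaged log-likelihood is $D_n(H)/n$.

Let $T_1<\dots<T_{2n}$ be the inspection times and $\Delta_j$ their statuses. The pooled estimator $\tilde F_n$ minimizes $\sum_j(\Delta_j-H(T_j))^2$. We take every estimator to be a right-continuous step function, with jumps only at $1$ and at times that occur in its criterion.

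The centering condition of Yuan et al. (their (C2)) requires
$$(y-x)\log(y-x)-(1-x)\log(1-x)-y\log y,\qquad x=F(U),\quad y=F(V),$$
to have mean zero. This expression is the mutual information of $\delta$ and $\gamma$ given $(U,V)$. It is positive unless their covariance $x(1-y)$ vanishes. So the condition fails whenever $P(F(U)>0,\ F(V)<1)>0$. We use the following conditions instead.

**(C1)** $F$ is concentrated on $[0,1]$ and has a continuous positive density $f$ there.

**(C2)** $g_1$ and $g_2$ are continuous, and $h=g_1+g_2>0$ on $[0,1]$.

**(C3)** $g(u,v)\le C(v-u)^\beta$, where $\beta>-1$.

A bounded density with $V-U$ bounded away from zero satisfies (C3) for every $\beta$. Put $q=F(1-F)$, and let $\mathbb B$ be two-sided standard Brownian motion. Let $\tau$ be the first positive vertex of the least concave majorant of $\mathbb B(x)-x^2/2$; this majorant is studied in Groeneboom (1989). Finally, let $N_n=\#\{i:\tilde F_n(I_i)=0\}$, so that $D_n(\tilde F_n)=\infty$ exactly when $N_n>0$.

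**Theorem 1** *Assume (C1)–(C3). If $\beta\le1$, assume also that $x^{-\beta}g(t,t+x)\to g_0(t)$ as $x\downarrow0$ for almost every $t$, with $\int g_0>0$, and put*
$$\lambda=\frac{E\tau^{\beta+2}}{\beta+2}\int_0^1 g_0f\Big(\frac{q}{hf^2}\Big)^{(\beta+2)/3}dt\in(0,\infty).$$

*(i) If $\beta<1$, then $n^{-(1-\beta)/3}N_n\xrightarrow{P}\lambda$, and $P(D_n(\tilde F_n)=\infty)\to1$.*

*(ii) If $\beta=1$, then $N_n\xrightarrow{D}\mathrm{Poisson}(\lambda)$, and $P(D_n(\tilde F_n)=\infty)\to1-\exp(-\lambda)$.*

*(iii) If $\beta>1$, then $P(D_n(\tilde F_n)=\infty)=O(n^{-(\beta-1)/3})$.*

Next we evaluate the deficit for $\beta>1$. Define
$$k(s,t)=\frac{g(s\wedge t,s\vee t)}{|F(t)-F(s)|},\qquad K(t)=\int_0^1k(s,t)\,ds,\qquad J=\frac{g_1}{F}+\frac{g_2}{1-F}+K,\qquad e=\frac{h}{qJ},$$
with $k(t,t)=0$. The function $J$ is the local information that appears in Wellner (1995) and Groeneboom (1996), and $e$ is the local efficiency of pooling. We have $0<e<1$ on $(0,1)$, because
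$$(qJ-h)(t)=F(t)\int_t^1k(s,t)(1-F(s))\,ds+(1-F(t))\int_0^tk(s,t)F(s)\,ds>0.$$
Let $\kappa=E\max_x\{\mathbb B(x)-x^2/2\}\approx0.996$ (Daniels & Skyrme, 1985). We need one more condition.

**(C4)** The total variation of $k(s,\cdot)$ is bounded uniformly in $s$.

**Theorem 2** *Assume (C1)–(C4) with $\beta>1$. Then*
$$n^{-1/3}\{L_n(\hat F_n)-L_n(F)\}\xrightarrow{P}\kappa\int_0^1(f^2J)^{1/3}dt,$$
$$n^{-1/3}\{L_n(\tilde F_n)-L_n(F)\}\xrightarrow{P}\frac\kappa3\int_0^1(f^2J)^{1/3}\,\frac{4e-1}{e^{2/3}}\,dt.$$
*Consequently,*
$$n^{-1/3}D_n(\tilde F_n)\xrightarrow{P}\frac\kappa3\int_0^1(f^2J)^{1/3}\big(3-4e^{1/3}+e^{-2/3}\big)dt\in(0,\infty).$$

**A second isotonic regression.** Let $\bar H$ be a pilot estimate that gives positive mass to every inner interval. With $d=H-\bar H$, put
$$S_{\bar H}(H)=\sum_{\rm outer}\log H(I_i)+\sum_{\rm inner}\left\{\frac{d(V_i)-d(U_i)}{\bar H(I_i)}-\frac{d(U_i)^2+d(V_i)^2}{2\bar H(I_i)^2}\right\},$$
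and let $\mathcal T\bar H$ maximize $S_{\bar H}$. This is the diagonal quadratic approximation of the iterative convex minorant algorithm, applied only to the terms that couple two times.

The criterion has the form $\sum_j\phi_j(H(T_j))$, with one strictly concave term for each time that occurs in it. Hence it is maximized by one run of the pool adjacent violators algorithm (Best, Chakravarti & Ubhaya, 2000). Over those times,
$$\mathcal T\bar H(T_j)=\max_{r\le j}\min_{s\ge j}x_{rs},$$
where $x_{rs}$ maximizes $\phi_r+\dots+\phi_s$ on $[0,1]$. Up to a constant this sum is $c_1\log x+c_2\log(1-x)+c_3x-c_4x^2$. So $x_{rs}$ is $0$, $1$, or a root of a polynomial of degree at most three.

Set $F_n^{(0)}=\tilde F_n$ and $F_n^{(m)}=\mathcal TF_n^{(m-1)}$. Let $\varrho=\sup K/J$. Then $\varrho<1$, since $K$ is bounded and $J-K\ge h$. Write $\|\cdot\|$ for the norm of $L_2[0,1]$.

**Theorem 3** *Assume (C1)–(C4) with $\beta>1$, and fix $m\ge1$. Then $F_n^{(m)}$ is defined with probability tending to one.*

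*(i) If $\beta>2$, then $\|F_n^{(m)}-\hat F_n\|=O_P(n^{-1/2})$ and*
$$D_n(F_n^{(m)})\xrightarrow{D}\sum_{j\ge1}\lambda_{mj}\zeta_j^2.$$
*Here the $\zeta_j$ are independent standard normal variables, $\lambda_{mj}\ge0$, and $\sum_j\lambda_{mj}\le C\varrho^{2m}$ with $C$ independent of $m$.*

*(ii) If $1<\beta\le2$, then $D_n(F_n^{(m)})=O_P\big(n^{(2-\beta)/(3\beta+6)}\log n\big)=o_P(n^{1/9})$.*

The limit in (i) is identified in (A.14). Part (i) is an analogue of Le Cam's one-step principle for a cube root problem. It is also a counterpart, in $L_2$ and for a computable starting value, of the working hypothesis of Groeneboom and Wellner (1992). We do not know whether the deficit stays bounded when $1<\beta\le2$, and we offer no closed form substitute when $\beta\le1$.

## 3. Illustration for Applications

Let $F$ be uniform, and let $U$ and $V$ be the smallest and largest of $\beta+2$ independent uniform times. Then $g=(\beta+1)(\beta+2)(v-u)^\beta$, and all the regimes occur.

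| Number of times | $D_n(\tilde F_n)$ | $D_n(F_n^{(1)})$ |
|---|---|---|
| 2 | infinite with probability tending to 1 | not covered |
| 3 | finite with limiting probability $\exp\{-(\pi-2)E\tau^3/6\}$ | not covered |
| 4 | exact order $n^{1/3}$ | $O_P(\log n)$ |
| 5 or more | exact order $n^{1/3}$ | $O_P(1)$ |

The first row is the usual simulation design for case II. In this family $e(1/2)=2\beta/(2\beta+1)$ for every real $\beta>0$, so the pointwise efficiency gives no sign of the transition at $\beta=1$.

Now let $(U,V)$ be uniform on $\{\eta\le v-u\le2\eta\}$, which describes a follow-up visit soon after the first. As $\eta\downarrow0$, $h$ stays bounded above and below, while $K$ is of order $1/\eta$. The second limit in Theorem 2 therefore tends to $-\infty$. For a small fixed $\eta$, the pooled estimator then has a lower likelihood than the true $F$, with probability tending to one. Theorem 3(i) still applies.

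## Appendix

Put $\epsilon=(n^{-1}\log n)^{1/3}$. The positive constants $c,C$ may change from line to line. We write "whp" for "with probability tending to one", and VW for van der Vaart and Wellner (1996). Let $p=F(V)-F(U)$ for an inner subject and $p=1$ for an outer one. The symbols $T,T'$ each stand for $U$ or $V$, and $\sum'$ runs over inner subjects.

By (C1) and (C3), for every interval $B$ and every function $\psi\ge0$,
$$E[\psi(p);\ \text{inner},\ T\in B]\le C|B|\int_0^1\psi(x)x^{\beta+1}dx.\tag{A.1}$$
Condition (C3) also forces $g_2(0)=g_1(1)=0$. So by (C2) there is $\eta_0>0$ such that
$$(1-a)g_1(t)+ag_2(t)\ge c\quad\text{whenever }a\in[0,1],\ |a-F(t)|\le\eta_0.\tag{A.2}$$

We use the inverse process of Groeneboom (1985). Let $\Phi(H)=\sum_j\phi_j(H(T_j))$ with concave $\phi_j$. For $0<a<1$ put $\bar a=a(1-a)$, $t_a=F^{-1}(a)$, $s_a(H)=\inf\{t:H(t)>a\}$, and
$$X_a^\Phi(s)=\sum_j\phi_j'(a)\{1(T_j\ge s)-1(T_j\ge t_a)\}.$$
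For a step function $H$ with $\Phi(H)$ finite, integration term by term gives
$$\Phi(H)-\Phi(F)=\int_0^1X_a^\Phi(s_a(H))\,da.\tag{A.3}$$

If $H$ maximizes $\Phi$, then $s_a=s_a(H)$ maximizes $X_a^\Phi$. Indeed, $H$ can be lowered slightly on $[s_a,s)$, so over that interval $\sum\phi_j'(a)\ge\sum\phi_j'(H(T_j))\ge0$. The case $s<s_a$ is symmetric.

We write $\tilde X_a$ for the pooled process, which has $\phi_j'(a)=\Delta_j-a$, and put $\tilde s_a=s_a(\tilde F_n)$.

**Lemma 1** *Under (C1)–(C3), for all $a\in(0,1)$, $t\in[0,1]$ and $y>0$,*
$$P(|\tilde s_a-t_a|\ge y)\le C\exp\Big(-\frac{cny^3}{\bar a+y}\Big),\qquad P(|\tilde F_n(t)-F(t)|>y)\le C\exp(-cny^3).$$
*These bounds remain valid, with constants depending on $r$, if $r$ subjects are given arbitrary fixed values. Also $\|\tilde F_n-F\|_\infty\le C\epsilon$ whp.*

*Proof.* We have $E\tilde X_a(s)=-n\int_{t_a}^s(F-a)h\le-cn(s-t_a)^2$. The process $\tilde X_a$ is a combination of four empirical counting processes, one for each type of time and status. Apply the maximal Bernstein inequality for empirical distribution functions (Shorack & Wellner, 1986, Chapter 11) to each. This gives
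$$P\Big(\sup_{|s-t_a|\le2y}|\tilde X_a(s)-E\tilde X_a(s)|\ge z\Big)\le C\exp\Big(-\frac{cz^2}{ny(\bar a+y)+z}\Big).$$
Since $\tilde X_a(\tilde s_a)\ge0$, the first bound follows by taking $z=cny^2$ and summing over dyadic shells. Fixed subjects contribute at most $2r$ to $\tilde X_a$, and the bound is trivial when $ny^2$ is bounded.

The second bound follows with $a=F(t)\pm y$. The last assertion follows from monotonicity and a union bound over a grid of mesh $\epsilon$. □

**Proof of Theorem 1.** The value $\tilde F_n(T_j)$ is an average of statuses that include $\Delta_j$. So outer subjects never contribute to $N_n$, and its $r$th factorial moment is
$$E(N_n)_r=(n)_r\int\pi_n\prod_{l=1}^rg(u_l,v_l)\{F(v_l)-F(u_l)\}\,du_l\,dv_l.\tag{A.4}$$
Here $\pi_n$ is the probability that $\tilde F_n$ is constant on every $[u_l,v_l]$, when $r$ subjects are fixed to be inner with these times. Substitute $v_l=u_l+n^{-1/3}x_l$. Constancy on $[u,v]$ forces an error of at least $c(v-u)$ at one end. So Lemma 1 gives $\pi_n\le C\exp(-c\max_lx_l^3)$. Taking $r=1$ proves (iii).

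To find the limit of $\pi_n$, fix $t\in(0,1)$ and put $a=F(t)+n^{-1/3}z$. By Theorem 2.11.22 of VW, locally uniformly in $(x,z)$,
$$n^{-1/3}\{\tilde X_a(t+n^{-1/3}x)-\tilde X_a(t)\}\xrightarrow{D}Y(x)+hzx,\qquad Y(x)=\sqrt{hq}\,\tilde{\mathbb B}(x)-\tfrac12hfx^2.\tag{A.5}$$
The coefficients are evaluated at $t$, and $\tilde{\mathbb B}$ is a Brownian motion. Both times of a subject fall in given windows of length $O(n^{-1/3})$ with probability $o(n^{-1/3})$. Hence the pairing does not affect the covariance, and the limits at distinct points $t$ are independent.

Every jump of $\tilde F_n$ is some $\tilde s_a$. By Lemma 1 we may restrict $z$ and the rescaled maximizers to compact sets, at an arbitrarily small cost in probability. Let $\hat Y$ be the least concave majorant of $Y$, and use an almost sure representation of (A.5). There are two cases.

- If $\hat Y$ is not linear on $[0,x]$, then for some $z$ all maximizers of the limit lie in $(0,x)$. So $\tilde F_n$ eventually jumps in the corresponding interval.
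- If $Y<\hat Y$ on $[0,x]$, then no $z$ has a maximizer there. So $\tilde F_n$ eventually has no jump in that interval.

These cases exhaust the possibilities almost surely. The fixed points $0$ and $x$ are not contact points, by the law of the iterated logarithm. Nor is there a contact point inside a linear piece of $\hat Y$. To see this, fix an open interval $B$ with rational ends and a smooth function $\psi$ that is positive on $B$ and zero elsewhere. For at most one real $b$ does $Y+b\psi$ touch in $B$, without exceeding, the concave majorant of $Y$ restricted to $B^c$. By the Cameron–Martin and Fubini theorems, this has probability zero for $b=0$.

Brownian scaling now gives, for distinct $u_l$,
$$\pi_n\to\prod_lP\Big(\big\{q/(hf^2)\big\}(u_l)^{1/3}\,\tau>x_l\Big).$$
In particular $\tau$ has all moments, and $\tau>0$ because $0$ is not a contact point. Dominated convergence in (A.4) yields
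$$n^{-r(1-\beta)/3}E(N_n)_r\to\lambda^r.$$
Chebyshev's inequality gives (i), and the method of moments gives (ii). □

From now on we assume (C1)–(C4) with $\beta>1$. By (A.1), whp every subject has $p\ge\epsilon\log n$. Moreover, whp and simultaneously for all intervals $B$ of length $O(\epsilon)$,
$$\Big|\sum_ib_i1(T\in B)-nE[b\,1(T\in B)]\Big|\le Cn\epsilon^2,\qquad\sum{}'p^{-2}1(T\in B)\le Cn\epsilon,\tag{A.6}$$
where $b$ is any of $1$, $\delta$, $\gamma$, $p^{-1}1(\text{inner})$. To prove this, discard the terms with $p<\epsilon\log n$, which changes the first mean by $o(n\epsilon^2)$. Apply Bernstein's inequality to intervals with ends on a grid of mesh $\epsilon^2$, noting that $(n\epsilon\log n)^{1/2}=n\epsilon^2$. Other intervals are handled by inclusion, since the summands are nonnegative.

**Lemma 2** *Whp, $\|\hat F_n-F\|_\infty\le C\epsilon$. For each $C_1$ there is $C_2$ such that, whp, every pilot with $\|\bar H-F\|_\infty\le C_1\epsilon$ satisfies $\|\mathcal T\bar H-F\|_\infty\le C_2\epsilon$.*

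*Proof.* Let $H$ be either estimator, and suppose that $M=\sup(H-F)$ exceeds a large multiple of $\epsilon$. The supremum is attained at a jump point $t$, and $B=[t,t+\epsilon)\subset[0,1)$. Since $H$ can be lowered on $B$, the partial derivatives of its criterion at the times in $B$ have a nonnegative sum.

An inner time in $B$ contributes at most $\pm p^{-1}+C\epsilon p^{-2}$, with the plus sign at $V$ and the minus sign at $U$. For $\mathcal T\bar H$ this holds because $H-\bar H\ge-C\epsilon$ on $B$. For $\hat F_n$, the choice of $t$ gives $H(I)\ge p-C\epsilon$ if $V\in B$, and $H(I)\le p+C\epsilon$ if $U\in B$.

Put $a=F(t)+(M\wedge\eta_0)/2$, so that $H\ge a$ on $B$. A left censored time contributes at most $1/a$, and a right censored time at most $-1/(1-a)$. Sum these bounds, multiply by $\bar a$, and use (A.6):
$$0\le n\int_B(F-a)\{(1-a)g_1+ag_2\}+Cn\epsilon^2.$$
By (A.2), $M\wedge\eta_0\le C\epsilon$. The lower bound is symmetric, with $H$ raised on an interval ending at a jump. □

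In particular, each $F_n^{(m)}$ is defined whp. Let $\mathcal V$ be the class of functions with total variation at most $C$ and supremum norm at most $C\epsilon$. Write $\nu_n[\cdot]$ for a centered, unnormalized sum over subjects.

**Lemma 3** *Let $b$ be a function of one observation, possibly depending on $n$, with $|b|\le Cp^{-2}$. Uniformly in $t$ and in $\psi,\chi\in\mathcal V$:*

*(a) $\nu_n[b\,\psi(T)1(T'<t)]=o_P(\sqrt n)$.*

*(b) If $\beta\le2$, then $\nu_n[b\,\psi(T)\chi(T')]=O_P(n^{(2-\beta)/(3\beta+6)}\log n)$.*

*(c) If $\beta>2$, then $\nu_n[b\,\psi(T)\chi(T')]=o_P(1)(1+n\|\chi\|^2)$.*

*Proof.* Lemma 3.4.2 of VW applies to a class with $L_2$ radius $d$, uniform bound $M_0$ and bracketing integral $\mathcal J$. It gives $E\sup|\nu_n|\le C(\sqrt n\mathcal J+M_0\mathcal J^2/d^2)$. By Theorem 2.7.5 of VW, $\mathcal V$ has bracketing entropy at most $C/\eta$ at size $\eta$.

Suppose first that $|b|\le M$, and that $E[b^2;T\in B]\le\sigma^2|B|$ for all $B$ and both choices of $T$. In (a) we may take $d=C\sigma\epsilon$ and $\mathcal J\le C\sigma\sqrt\epsilon$. For the products with $\|\chi\|\le r$ we may take $d=C\sigma\epsilon r$ and $\mathcal J\le C\sigma\epsilon\sqrt r$. The resulting bounds are, respectively,
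$$C(\sigma\sqrt{n\epsilon}+M)\qquad\text{and}\qquad C(\sigma\epsilon\sqrt{nr}+M\epsilon^2/r).\tag{A.7}$$

On $\{p\ge x\}$, (A.1) allows $M=Cx^{-2}$ and $\sigma^2=C(1+\int_x^1s^{\beta-3}ds)$. On $\{p<x\}$, taking absolute values bounds the expected suprema by $Cn\epsilon x^\beta$ and $Cn\epsilon^2x^\beta$. Choose $x=n^{-1/6}$ for (a). Choose $x=n^{-2/(3\beta+6)}$ and $r=C\epsilon$ for (b).

For (c), fix $1/(3\beta)<\alpha<1/6$ with $\alpha>1/20$, and split the range of $p$ into three parts.

- The part $p<n^{-\alpha}$ contributes $O_P(n^{1-\alpha\beta}\epsilon^2)=o_P(1)$.
- On $n^{-\alpha}\le p<n^{-1/20}$ we have $\sigma^2\le Cn^{-(\beta-2)/20}$ and $M\le Cn^{2\alpha}$. So the second bound in (A.7), with $r=C\epsilon$, is $o(1)$.
- On $p\ge n^{-1/20}$ we have $\sigma\le C$ and $M\le Cn^{1/10}$. For $r=2^ln^{-1/2}$, the same bound is $o(1)2^{l/2}$, uniformly in $l\ge0$. Divide by $4^l$ and sum over $l$. □

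Define $A\psi(s)=\int k(s,t)\psi(t)\,dt$ and $\Gamma\psi=A(\psi/J)$. The operator $J-A$ is the one underlying the integral equation of Geskus and Groeneboom (1999). We have $\|\Gamma\psi\|_1\le\varrho\|\psi\|_1$ and $\|\Gamma\psi\|_\infty\le C\|\psi\|_1$. Hence the $L_2$ operator norm of $\Gamma^m$ is at most $C\varrho^m$.

**Lemma 4** *There are random functions $(\omega_n,\tilde\omega_n)$ that converge in distribution in $L_2\times L_2$ to a centered Gaussian pair $(\omega,\tilde\omega)$, such that in $L_2$*
$$\sqrt nA(\tilde F_n-F)=\tilde\omega_n+o_P(1),\qquad\sqrt nA(\mathcal T\bar H-F)=\omega_n+\Gamma\sqrt nA(\bar H-F)+o_P(1).$$
*The second relation is uniform over $\|\bar H-F\|_\infty\le C\epsilon$. Also $\|A(\hat F_n-F)\|=O_P(n^{-1/2})$.*

*Proof.* Write $H=\mathcal T\bar H=F+\theta$, $\bar H=F+\bar\theta$ and $w=qJ$. On each flat piece of $H$, the terms $H(1-H)\phi_j'(H)$ sum to zero. The outer terms are $1-F-\theta$ at a left censored $U$, and $-F-\theta$ at a right censored $V$. The term at an inner time $T$, whose partner is $T'$, is
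$$\pm\frac{q+(1-2F)\theta}{p}-\frac{q\{\theta-\bar\theta(T')\}}{p^2}+O(\epsilon^2p^{-3}),$$
where functions without an argument are evaluated at $T$.

Let $W_n(t)$ be the sum, over times up to $t$, of the parts free of $\theta$ and $\bar\theta$. It has mean zero. For fixed $\theta,\bar\theta$, the linear parts have mean density
$$\{-Fg_1-(1-F)g_2+(1-2F)(g_2-g_1)-qK\}\theta+qA\bar\theta=-w\theta+qA\bar\theta.$$
The remainders total $O_P(n\epsilon^2)$ by (A.1). Lemma 3(a) therefore gives
$$n\int_0^t(w\theta-qA\bar\theta)=W_n(t-)+o_P(\sqrt n),\tag{A.8}$$
uniformly over the jump points $t$ of $H$. Flat pieces have length $O(\epsilon)$ by Lemma 2. By (A.6), both sides change by $O(n\epsilon^2)=o(\sqrt n)$ along a piece. So (A.8) is uniform in all $t$.

In the same way $n\int_0^th(\tilde F_n-F)=\tilde W_n(t)+o_P(\sqrt n)$, where $\tilde W_n(t)=\sum_{T_j\le t}(\Delta_j-F(T_j))$.

By (C4), the functions $g_1,g_2,K$ have bounded variation. Also $h$ and $w$ are bounded below. Thus $k(s,\cdot)/w$ and $k(s,\cdot)/h$ have uniformly bounded variation. Integration by parts gives both expansions, with
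$$\omega_n(s)=n^{-1/2}\int\frac{k(s,t)}{w(t)}\,dW_n(t),\qquad\tilde\omega_n(s)=n^{-1/2}\int\frac{k(s,t)}{h(t)}\,d\tilde W_n(t).$$
These are normalized sums of centered, square integrable i.i.d. elements of $L_2$, so the central limit theorem applies.

Finally, $S_{\hat F_n}$ and $L_n$ have the same gradient at $\hat F_n$, so $\mathcal T\hat F_n=\hat F_n$. The last assertion follows because $I-\Gamma$ is invertible. □

**Proof of Theorem 2.** *Step 1: removing the coupling.* Let $H=F+\theta$ be any of $\hat F_n$, $\tilde F_n$, $\mathcal TF$. Expanding the inner logarithms gives
$$L_n(H)-L_n(F)=S_F(H)-S_F(F)+\sum{}'\frac{\theta(U)\theta(V)}{p^2}+O\Big(\epsilon^3\sum{}'p^{-3}\Big).$$
The last term is $O_P(\log n)$. Condition (C3) persists when $\beta$ is decreased, so Lemma 3(b) shows that the cross sum is $\frac n2\langle\theta,A\theta\rangle+o_P(n^{1/3})$. By Lemma 4, $n\langle\theta,A\theta\rangle=O_P(\sqrt n\epsilon)=o_P(n^{1/3})$.

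Now $\hat F_n$ maximizes $L_n$ and $\mathcal TF$ maximizes $S_F$. Writing $X_a$ for the process associated with $S_F$, we get from (A.3)
$$\begin{aligned}L_n(\hat F_n)-L_n(F)&=\int_0^1\max_sX_a(s)\,da+o_P(n^{1/3}),\\ L_n(\tilde F_n)-L_n(F)&=\int_0^1X_a(\tilde s_a)\,da+o_P(n^{1/3}).\end{aligned}\tag{A.9}$$

*Step 2: moment bounds.* The increments $\phi_j'(a)$ of $X_a$ are $1/a$, $-1/(1-a)$ and $\pm p^{-1}-(a-F(T_j))p^{-2}$. Hence $EX_a=-\mu_a$, where
$$\mu_a(s)=n\int_{t_a}^s(F-a)\Big(\frac{g_1}a+\frac{g_2}{1-a}+K\Big).$$
Restrict $s$ to $|s-t_a|\le C\epsilon$, and delete the terms with $p<\epsilon\log n$. By Lemmas 1 and 2, this leaves (A.9) unchanged whp. We set the integrands to zero on the exceptional event.

On this range $\mu_a(s)\asymp n(s-t_a)^2/\bar a$ by (A.2), and the inner increments are bounded by $2/p$. The deletion shifts the mean at distance $y$ by $O(ny(\epsilon\log n)^{\beta+1})=o(\sqrt{ny})$.

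For a VC class with envelope $G$, Theorems 2.14.1 and 2.14.5 of VW bound the $L_3$ norm of $\sup|\nu_n|$ by $C\{(nEG^2)^{1/2}+(nEG^3)^{1/3}\}$. With (A.1), this gives for $y\ge n^{-1/2}$
$$\Big\|\sup_{|s-t_a|\le y}|X_a+\mu_a|\Big\|_{L_3}\le C\sqrt{ny(\bar a+y)}\,/\bar a.$$

Put $y_a=(\bar a/n)^{1/3}+n^{-1/2}$ and $b_a=ny_a^2/\bar a$. At $y=xy_a$ with $x\ge1$, the last bound is at most $Cxb_a$, while $\mu_a\asymp x^2b_a$. Summing over dyadic shells gives, for $z\ge1$,
$$P\Big(\sup_s\{|X_a+\mu_a|-\mu_a\}>zb_a\Big)\le C\sum_{l\ge0}\frac{8^l}{(z+4^l)^3}\le Cz^{-3/2}.$$
The same shells show that the maximizer of $X_a$ is $t_a+O_P(y_a)$. By Lemma 1, $\mu_a(\tilde s_a)/b_a$ has bounded moments of every order. Thus both integrands in (A.9) have $L_{5/4}$ norm at most
$$Cb_a\le C\{(n/\bar a)^{1/3}+1/\bar a\}.\tag{A.10}$$

Levels $a<n^{-2}$ need a separate bound. Whp no inspection time precedes $t_a$ for these $a$. Left censored terms then only decrease $X_a$. None of them precedes $\tilde s_a$, since $\tilde F_n\ge1/(2n)$ at a left censored time. The other terms total $O_P(n)$ in absolute value, and $\max X_a\ge0$. So these levels contribute $o_P(1)$ to (A.9), and by symmetry so do levels $a>1-n^{-2}$.

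*Step 3: the limits.* Let $a=F(t)$, where $t$ is a continuity point of $K$. Jointly with (A.5), and by the same theorem,
$$n^{-1/3}X_a(t+n^{-1/3}x)\xrightarrow{D}\sqrt J\,\mathbb B(x)-\tfrac12Jfx^2.$$
The third moment in (A.1) supplies the Lindeberg condition. Limits at distinct levels are again independent.

The covariance density with the pooled process is $g_1(1-F)+g_1F=g_1$ from first inspections, and likewise $g_2$ from second inspections. So $\mathbb B$ and $\tilde{\mathbb B}$ have correlation $h/\sqrt{hqJ}=\sqrt e$.

By the argmax theorem, the two integrands in (A.9), divided by $n^{1/3}$, converge in distribution to
$$\max_x\{\sqrt J\,\mathbb B(x)-\tfrac12Jfx^2\}\qquad\text{and}\qquad\sqrt J\,\mathbb B(\tilde x)-\tfrac12Jf\tilde x^2,\tag{A.11}$$
where $\tilde x=\arg\max Y$. Truncate the rescaled integrands at a fixed height. By asymptotic independence at almost every pair of levels, the variances of their integrals tend to zero. By (A.10) the truncation can be removed on $[\eta,1-\eta]$, and the remaining levels in $[n^{-2},1-n^{-2}]$ contribute $O(\eta^{2/3})+o(1)$ in mean. Hence each rescaled integral converges in probability to the integral of the corresponding mean in (A.11).

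By scaling, the first mean is $\kappa(J/f)^{1/3}$. For the second, let $x^*=\arg\max\{\mathbb B(x)-x^2/2\}$. Differentiating $E\max\{\sigma\mathbb B(x)-x^2/2\}=\kappa\sigma^{4/3}$ at $\sigma=1$ gives the known relations
$$E\mathbb B(x^*)=4\kappa/3,\qquad E(x^*)^2=2\kappa/3$$
(see Janson, 2013). Convexity in $\sigma$ justifies the differentiation.

Now $\tilde x$ is distributed as $(eJf^2)^{-1/3}x^*$, and $E(\mathbb B\mid\tilde{\mathbb B})=\sqrt e\,\tilde{\mathbb B}$. So the second mean is
$$\frac{4\kappa}3\sqrt{eJ}\,(eJf^2)^{-1/6}-\frac\kappa3Jf(eJf^2)^{-2/3}=\frac\kappa3\Big(\frac Jf\Big)^{1/3}\big(4e^{1/3}-e^{-2/3}\big).$$
Substituting $da=f\,dt$ gives the stated limits. The deficit constant is positive because $3-4e^{1/3}+e^{-2/3}$ is strictly decreasing in $e$ and vanishes at $e=1$. □

**Proof of Theorem 3.** Put $H^*=F_n^{(m)}$, $\bar H=F_n^{(m-1)}$ and $d=H^*-\bar H$. By Lemma 4,
$$\xi_n:=\sqrt nAd\xrightarrow{D}\xi:=\Gamma^{m-1}(\omega+\Gamma\tilde\omega-\tilde\omega)\quad\text{in }L_2.$$

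Let $H=H^*+\chi$ be a distribution function with $\chi\in\mathcal V$. Let $\dot S(\chi)\le0$ be the derivative of $S_{\bar H}$ at $H^*$ in the direction $\chi$. The outer terms of $L_n$ and $S_{\bar H}$ coincide. At an inner time $V$, their partial derivatives at $H^*$ differ by
$$\frac1{H^*(I)}-\frac1{\bar H(I)}+\frac{d(V)}{\bar H(I)^2}=\frac{d(U)}{p^2}+O(\epsilon^2p^{-3}).$$
At an inner time $U$ the difference is $d(V)p^{-2}+O(\epsilon^2p^{-3})$.

Apply Lemma 3 to the main terms. Apply it also to the remainders, with $b=\epsilon p^{-3}1(p\ge\epsilon)$, $\psi\equiv\epsilon$ and $|\chi|$ in place of $\chi$. The mean of the remainders is $O(n\epsilon^2\|\chi\|)=o(1)\sqrt n\|\chi\|$. With $\Lambda(z)=z-\log(1+z)$, we obtain
$$L_n(H)-L_n(H^*)=\dot S(\chi)+\sqrt n\langle\chi,\xi_n\rangle-\sum_i\Lambda\Big(\frac{\chi(I_i)}{H^*(I_i)}\Big)+R_n(\chi).\tag{A.12}$$
Uniformly in $\chi$, $R_n(\chi)=o_P(1)(1+n\|\chi\|^2)$ if $\beta>2$. If $\beta\le2$, the bound in Lemma 3(b) must be added.

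*Upper bound.* For $\chi\in L_2$, interpret $\chi(I)$ as $\chi(U)$, $\chi(V)-\chi(U)$ or $-\chi(V)$, according to the type of $I$. Define
$$Q_\eta(\chi)=E\frac{\chi(I)^2}{(F(I)+\eta)^2},\qquad\Psi_\eta(\xi)=\sup_\chi\{\langle\chi,\xi\rangle-\tfrac12Q_\eta(\chi)\},\qquad0\le\eta\le1.$$
Then $Q_0(\chi)=\int J\chi^2-\langle\chi,A\chi\rangle$, which lies between $(1-\varrho)\int J\chi^2$ and $2\int J\chi^2$.

We claim that $Q_\eta(\chi)\ge c\|\chi\|^2$ uniformly in $\eta$. Given $(U,V)$, the mean of $\chi(I)^2$ is at least $\frac12\{F(V)-F(U)\}$ times each of $(1-F(V))\chi(U)^2$ and $F(U)\chi(V)^2$. Since $g$ is bounded and $h\ge c$, every time $t$ has a fixed positive mass of partners bounded away from $0$, $t$ and $1$. This proves the claim.

For $x,y>0$ we have $\Lambda((x-y)/y)\ge(x-y)^2/\{2(x\vee y)^2\}$. Take $\chi=\hat F_n-H^*$, which lies in $\mathcal V$ whp by Lemma 2. For fixed $\eta>0$, the sum in (A.12) is whp at least $\frac12\sum_i\chi(I_i)^2/(F(I_i)+\eta)^2$. Lemma 3 applies to this sum, so
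$$0\le D_n(H^*)\le\sqrt n\langle\chi,\xi_n\rangle-\tfrac n2Q_\eta(\chi)+R_n'(\chi),\tag{A.13}$$
where $R_n'$ obeys the same bounds as $R_n$. Since $\|\xi_n\|=O_P(1)$, this proves (ii).

For $\beta>2$, (A.13) gives $n\|\chi\|^2=O_P(1)$, which is the first assertion of (i). It then gives $D_n(H^*)\le\Psi_\eta(\xi_n)+o_P(1)$.

As $\eta\downarrow0$, $\Psi_\eta$ decreases pointwise to $\Psi_0$. Indeed, the maximizers in $\Psi_\eta$ are bounded in $L_2$ and so have a weak limit point. Each $Q_\eta$ is weakly lower semicontinuous, and $Q_\eta\uparrow Q_0$.

*Lower bound.* Let $\beta>2$, and let $\psi$ be smooth with compact support in $(0,1)$. Take $\chi=n^{-1/2}\psi(H^*)$. For large $n$, both $H^*+\chi$ and $H^*-\chi$ are distribution functions, so $\dot S(\chi)=0$.

The ratios $\sqrt n\chi(I_i)/H^*(I_i)$ are divided differences of $\psi$. They are bounded, and uniformly close to the same divided differences formed with $F$. Hence the sum in (A.12) tends in probability to $\frac12Q_0(\psi\circ F)$, and
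$$D_n(H^*)\ge\langle\psi\circ F,\xi_n\rangle-\tfrac12Q_0(\psi\circ F)+o_P(1).$$
The functions $\psi\circ F$ are dense in $L_2(J\,dt)$. So maxima of these affine functionals over suitable increasing finite families converge pointwise to $\Psi_0$.

These finite maxima and the $\Psi_\eta$ are continuous on $L_2$. The two bounds therefore give
$$D_n(F_n^{(m)})\xrightarrow{D}\Psi_0(\xi)=\tfrac12\big\langle\xi,(J-A)^{-1}\xi\big\rangle.\tag{A.14}$$
A bounded nonnegative quadratic form in a centered Gaussian element is distributed as $\sum_j\lambda_{mj}\zeta_j^2$ with $\lambda_{mj}\ge0$. Finally,
$$\sum_j\lambda_{mj}=E\Psi_0(\xi)\le CE\|\xi\|^2\le C\varrho^{2m}.\qquad\square$$
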